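# HiBCD IN ONE LEMMA: A SHORT STATIONARITY PROOF FOR HYBRID INEXACT BLOCK COORDINATE DESCENT IN HYPERSPECTRAL SUPER-RESOLUTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hybrid inexact block coordinate descent (HiBCD) is a method for a two-block matrix factorization problem in hyperspectral super-resolution. Each factor receives either a proximal gradient (PG) step or a Frank-Wolfe (FW) step with exact line search. We give a short, self-contained proof of the theorem of Wu, Chan, Wai, Ma and Fu that all limit points are stationary and that the smallest FW gap in $K$ iterations is $\mathcal O(1/\sqrt K)$. The proof has one lemma, common to PG and FW: the decrease made by an update bounds the gap of the updated block both before and after the update. Every iterate after the first ends an update of one block and starts an update of the other, so a telescoping sum finishes the proof.

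***Index Terms*—** Hyperspectral super-resolution, block coordinate descent, Frank-Wolfe gap

## 1. INTRODUCTION

This paper concerns an algorithm for hyperspectral super-resolution (HSR), the task of fusing a multispectral and a hyperspectral image of one scene. Wu, Chan, Wai, Ma and Fu [1] treat HSR as a constrained matrix factorization, which they attack by alternating cheap PG or FW steps on the two factors. Their main result [1, Theorem 1] is that this HiBCD scheme approaches stationarity, with rate $\mathcal O(1/\sqrt K)$ in the FW gap.

The proof is omitted in [1], where it is described as an extension of the cyclic block conditional gradient (CBCG) analysis of Beck, Pauwels and Sabach [2]. The closest work to ours is the journal version [3]. It unifies the CBCG and alternating PG analyses in a broader framework, with several blocks and extrapolation. For pure FW on non-convex problems, the rate was shown for one block in [4] and for several blocks with short steps in [5].

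The CBCG route has three stages [2, Lemmas 3.2 and 4.6–4.8]:

1. Bound each block gap by the decrease of the objective, with cases according to the step size.
2. Bound the displacement during a sweep by the decrease.
3. Move all block gaps to a common point by a Lipschitz estimate across blocks.

A hybrid scheme also needs the PG counterparts of the first two stages.

We do the first stage for PG and FW at once, from an optimality condition, without computing the FW step size. One further inequality, which stays inside the block, replaces the other two stages. Consequently we need no bound on step lengths and no positive floor on the curvature parameters, such as the one imposed in [3, Section 4.1]. The proof, in Section 3, applies to the scheme of [1] as it stands. Section 4 contains supplements that the proof does not use.

Several ideas come from earlier work. Grippo and Sciandrone [6] showed that exact BCD with two blocks needs no control of step lengths, and our argument is an inexact, quantitative counterpart of theirs. A common treatment of PG and FW through approximate models appears in Patriksson [7]. Measuring an FW step in a possibly degenerate quadratic form appears in [2], and bounding gradient differences by the decrease appears in the convex analysis of [5].

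Throughout, matrix variables carry the Frobenius inner product and norm $\|\cdot\|$. We write $\Pi_{\mathcal X}$ for the projection onto $\mathcal X$, $\lambda_{\max}$ for the largest eigenvalue, $\preceq$ for the semidefinite order, and $e_i$ for the $i$th unit vector.

## 2. PROBLEM STATEMENT

Given images $Y_{\rm M},Y_{\rm H}$ and degradation matrices $F,G$, the problem in [1] is

$$
\min_{A\in\mathcal A,\ S\in\mathcal S} f(A,S):=\tfrac12\|Y_{\rm M}-FAS\|^2+\tfrac12\|Y_{\rm H}-ASG\|^2. \tag{1}
$$

Here $\mathcal A=[0,1]^{M\times N}$, and $\mathcal S$ consists of the $N\times L$ matrices whose columns lie in the unit simplex. Both sets have diameter at most $D:=\sqrt{\max\{MN,2L\}}$. The FW gap at a feasible point is the sum of two block gaps,

$$
g(A,S):=\max_{Z\in\mathcal A}\langle\nabla_A f(A,S),A-Z\rangle+\max_{Z\in\mathcal S}\langle\nabla_S f(A,S),S-Z\rangle. \tag{2}
$$

It is continuous and non-negative, and its zeros are exactly the stationary points of (1).

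From a feasible $(A^0,S^0)$, HiBCD updates $S$ and then $A$:

$$
(A^k,S^k)\ \longrightarrow\ (A^k,S^{k+1})\ \longrightarrow\ (A^{k+1},S^{k+1}). \tag{3}
$$

Each arrow is a PG or an FW update, as defined below. We allow the type to change between iterations and ties to be broken arbitrarily.

We read the guarantee in [1] in its standard sense. Convergence means that all limit points are stationary, as in [3]. The rate refers to the smallest gap so far, as in [4, 5]. Stricter readings are examined in Section 4.

## 3. CONVERGENCE OF HiBCD FOR HSR

### 3.1. The PG and FW Updates

With one factor fixed, (1) asks us to minimize a least-squares function $\varphi(x)=\frac12\|y-Bx\|^2$ over $\mathcal X=\mathcal A$ or $\mathcal X=\mathcal S$. Let $H=B^TB$ be its Hessian. At the current point $x$, choose $p\in\arg\min_{z\in\mathcal X}\langle\nabla\varphi(x),z\rangle$. The block gap is

$$
g_\varphi(x):=\max_{z\in\mathcal X}\langle\nabla\varphi(x),x-z\rangle=\langle\nabla\varphi(x),x-p\rangle,
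$$

and the two updates are

$$
\text{PG: }\ x^+=\Pi_{\mathcal X}\big(x-\nabla\varphi(x)/\ell\big),
\qquad
\text{FW: }\ x^+\in\arg\min_{z\in[x,p]}\varphi(z). \tag{4}
$$

The line search in [1] omits the endpoint $x$. By continuity, any minimizer it returns satisfies (4). The values of $\ell$ used in [1] for the two blocks are

$$
\ell_S=\lambda_{\max}\big(\theta_GA^TA+(FA)^TFA\big),\qquad
\ell_A=\lambda_{\max}\big(\theta_FSS^T+SG(SG)^T\big),
$$

where $\theta_F,\theta_G$ are the squared spectral norms of $F,G$. We use only that

$$
0\preceq H\preceq\ell I\preceq\beta I,\qquad \beta:=(\theta_F+\theta_G)\max\{MN,L\}. \tag{5}
$$

For the $S$-block this follows from

$$
\langle Z,HZ\rangle=\|FAZ\|^2+\|AZG\|^2\le\|FAZ\|^2+\theta_G\|AZ\|^2\le\ell_S\|Z\|^2
$$

and $\|A\|^2\le MN$. The $A$-block is symmetric, with $\|S\|^2\le L$. If $\ell=0$, then $B=0$ and $\nabla\varphi=0$, and the PG update is $x^+=x$ whatever step size is substituted.

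### 3.2. One Update Bounds Two Gaps

**Lemma 1** *For either update in (4), the decrease $\delta:=\varphi(x)-\varphi(x^+)$ is non-negative, and*

$$
\max\{g_\varphi(x),\,g_\varphi(x^+)\}\le\delta+2D\sqrt{2\beta\delta}.
$$

*Proof:* Let $Q=\ell I$ for PG and $Q=H$ for FW, so that $H\preceq Q\preceq\beta I$. Put $d=x^+-x$ and $v=\nabla\varphi(x)+Qd$. Then

$$
\langle v,z-x^+\rangle\ge0\qquad\text{for } z\in\{x,p\}. \tag{6}
$$

For PG this is the optimality condition of the projection. For FW it is that of the line search, because $v=\nabla\varphi(x^+)$.

Expanding the quadratic $\varphi$ gives

$$
\delta=-\langle\nabla\varphi(x),d\rangle-\tfrac12\langle d,Hd\rangle\ \ge\ \langle v,x-x^+\rangle+\tfrac12\langle d,Qd\rangle. \tag{7}
$$

Both terms on the right are non-negative, the first by (6). So $\delta\ge0$, and each term is at most $\delta$. Since $Q^2\preceq\beta Q$ and $H^2\preceq\beta H\preceq\beta Q$, both $\|Qd\|$ and $\|Hd\|$ are at most $\sqrt{2\beta\delta}$. Using (6) with $z=p$, we get

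$$
g_\varphi(x)=\langle v-Qd,x-p\rangle\le\langle v,x-x^+\rangle+D\|Qd\|\le\delta+D\sqrt{2\beta\delta}. \tag{8}
$$

Finally, $\langle\nabla\varphi(x),d\rangle\le0$ by the equality in (7), and so

$$
g_\varphi(x^+)=\max_{z\in\mathcal X}\langle\nabla\varphi(x)+Hd,\,x^+-z\rangle\le g_\varphi(x)+D\|Hd\|\le\delta+2D\sqrt{2\beta\delta}.\qquad\blacksquare
$$

### 3.3. Convergence Guarantees

Write $g_k=g(A^k,S^k)$ and $f_0=f(A^0,S^0)$. The following is [1, Theorem 1], with explicit constants.

**Theorem 1** *Apply HiBCD (3)–(4) to Problem (1) from a feasible point, with any choice of PG and FW updates. Then $g_k\to0$, every limit point is stationary, and the distance from $(A^k,S^k)$ to the set of stationary points tends to zero. Moreover, for every $K\ge1$,*

$$
\min_{1\le k\le K}g_k\le\frac{f_0}{K}+4D\sqrt{\frac{\beta f_0}{K}}. \tag{9}
$$

*Proof:* For $k\ge1$, consider the two updates that meet at the $k$th iterate,

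$$
(A^{k-1},S^k)\ \longrightarrow\ (A^k,S^k)\ \longrightarrow\ (A^k,S^{k+1}),
$$

and call their decreases $\delta_A$ and $\delta_S$. With $u_k:=f(A^{k-1},S^k)$, their sum is $\varepsilon_k:=u_k-u_{k+1}\ge0$. Lemma 1 bounds the $A$-gap after the first update and the $S$-gap before the second. These are the two terms of $g_k$ in (2). Since $\sqrt{\delta_A}+\sqrt{\delta_S}\le\sqrt{2\varepsilon_k}$,

$$
g_k\le\varepsilon_k+4D\sqrt{\beta\varepsilon_k}. \tag{10}
$$

As $f\ge0$, we have $\sum_{k\ge1}\varepsilon_k\le u_1\le f_0$. Hence some $k\le K$ has $\varepsilon_k\le f_0/K$, which gives (9). Also $\varepsilon_k\to0$, so $g_k\to0$. The remaining claims follow from the continuity of $g$ and the compactness of $\mathcal A\times\mathcal S$. $\blacksquare$

The pure PG and pure FW schemes of [1] are special cases. With adjusted $D$ and $\beta$, the proof holds for any compact convex $\mathcal A$ and $\mathcal S$.

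## 4. DISCUSSION

### 4.1. An Example

Let $M=N=L=2$, $F=[1\ \ 0]$, $G=[\frac12\ \ \frac12]^T$, $Y_{\rm M}=[1\ \ {-1}]$ and $Y_{\rm H}=0$. Start from $A^0=0$, $S^0=I$, and use FW for $S$ and PG for $A$.

While $A=0$, the objective is constant in $S$, so the FW update may return any vertex of $\mathcal S$. Let $S^1,S^2,\ldots$ alternate between $[e_1\ e_1]$ and $[e_2\ e_2]$. At both matrices $\nabla_Af(0,S)=-F^TY_{\rm M}S^T$ vanishes, so $A^k=0$ for all $k$.

The first sweep makes no decrease, yet $\|S^1-S^0\|=\sqrt2$ and $g_0=1$. Thus, for the scheme of [1], the decrease over a sweep controls neither the step length nor the gap at the start of that sweep. Inequality (10) avoids this obstacle by using one update on each side of the iterate.

This run also has two distinct limit points. So, without a tie-breaking rule, which [1] does not impose, Theorem 1 cannot be strengthened to convergence to a single point.

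### 4.2. A Wider Class of Problems

It is remarked in [1] that the result extends beyond (1). The estimates (6)–(8) extend as well. For many blocks or non-convex block problems, we combine them with a curvature floor and the cross-block step of [2]. We do not treat the extrapolation added in [3].

Consider minimizing $f(x)+\sum_{i=1}^m h_i(x_i)$. Each $h_i$ is proper, closed and convex, with compact domain of diameter at most $D$. The gradient $\nabla f$ is $\beta$-Lipschitz on the product of the domains. For one block, write $h=h_i$ and let $\varphi$ be the restriction of $f$. Now $p$ minimizes $\langle\nabla\varphi(x),\cdot\rangle+h$, and the block gap is $\langle\nabla\varphi(x),x-p\rangle+h(x)-h(p)$. The FW gap $g$ is the sum of the block gaps.

Fix $0<\mu\le\beta$. Each update uses a model

$$
q(z)=\varphi(x)+\langle\nabla\varphi(x),z-x\rangle+\tfrac12\langle z-x,Q(z-x)\rangle,\qquad \mu I\preceq Q\preceq\beta I,
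$$

with $\varphi(x^+)\le q(x^+)$. The choice $Q=\beta I$ always qualifies. PG minimizes $q+h$. FW takes $x^+=x+\alpha(p-x)$, where $\alpha\in[0,1]$ minimizes $q(x+\alpha(p-x))+(1-\alpha)h(x)+\alpha h(p)$.

**Proposition 1** *Under these assumptions, cyclic PG or FW updates from a feasible point give $\min_{k\le K}g(x^k)=\mathcal O(1/\sqrt K)$, and every limit point is stationary.*

*Proof:* With $d$ and $v$ as before, (6) becomes

$$
\langle v,z-x^+\rangle+h(z)-h(x^+)\ge0\qquad\text{for }z\in\{x,p\}.
$$

For PG this is the optimality condition. For FW, optimality of $\alpha$ gives it with $(1-\alpha)h(x)+\alpha h(p)$ in place of $h(x^+)$, and that quantity is at least $h(x^+)$.

Let $\delta$ be the decrease of $\varphi+h$. The inequalities in (7) and (8) hold with $h(x)-h(x^+)$ added to $\langle v,x-x^+\rangle$. So the block gap before the update is at most $\delta+D\sqrt{2\beta\delta}$, and $\|d\|^2\le2\delta/\mu$.

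If sweep $k$ has total decrease $\Delta_k$, all its intermediate points lie within $\sqrt{2\Delta_k/\mu}$ of $x^k$. A block has not moved before its own update, so evaluating its gap at $x^k$ instead changes the gap by at most $\beta D\sqrt{2\Delta_k/\mu}$. Hence

$$
g(x^k)\le\Delta_k+mD\big(\sqrt{2\beta}+\beta\sqrt{2/\mu}\big)\sqrt{\Delta_k}.
$$

The objective is bounded below, so $\sum_k\Delta_k<\infty$. Since $g$ is lower semicontinuous, both claims follow as in Theorem 1. $\blacksquare$

### 4.3. The Last Iterate

We return to Problem (1). At the price of a non-explicit constant, (10) also gives the rate without the minimum over iterates. We use the curve selection lemma [8, Proposition 8.1.13]: if $w$ lies in the closure of a semialgebraic set $W$, there is a real-analytic curve $\gamma$ on $(-1,1)$ with $\gamma(0)=w$ and $\gamma((0,1))\subset W$.

**Proposition 2** *Every run in Theorem 1 satisfies $g_k=\mathcal O(1/\sqrt k)$, with a constant that may depend on the run.*

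*Proof:* Let $u_\infty=\lim u_k$ and $\rho=f-u_\infty$. We claim that there is $c>0$ such that $g(x)\ge c\rho(x)$ for all feasible $x=(A,S)$ with $0<\rho(x)<c$. Otherwise, by compactness, the semialgebraic set

$$
\{(x,s): x\text{ feasible},\ 0<\rho(x)<s,\ g(x)<s\rho(x)\}
$$

has a closure point with $s=0$. Select an analytic curve $(x(t),s(t))$ in the set that tends to this point as $t\downarrow0$.

For an analytic $a\not\equiv0$, the ratio $ta'(t)/a(t)$ tends to the order of vanishing of $a$ at $0$. Applying this to the slacks of the finitely many linear constraints shows that $x(t)-\eta t x'(t)$ is feasible for some fixed $\eta>0$ and all small $t>0$. Identically zero slacks remain zero. Applying it to $\rho(x(t))$, which vanishes at $0$, gives

$$
g(x(t))\ge\eta t\,\langle\nabla f(x(t)),x'(t)\rangle\ge\tfrac\eta2\,\rho(x(t))
$$

for small $t>0$. This contradicts $s(t)\to0$ and proves the claim.

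Put $r_k=u_k-u_\infty$. By (10), $g_k\le C\sqrt{r_k-r_{k+1}}$ for some $C>0$. If some $r_k$ is zero, the gaps vanish from then on. Otherwise, since $0<r_{k+1}\le\rho(A^k,S^k)\to0$, the claim gives $c\,r_{k+1}\le g_k$ for large $k$. With $\kappa=c^2/C^2$ we obtain $r_k\ge r_{k+1}(1+\kappa r_{k+1})$, and therefore

$$
\frac1{r_{k+1}}-\frac1{r_k}\ge\frac{\kappa}{1+\kappa f_0}.
$$

Thus $r_k=\mathcal O(1/k)$ and $g_k\le C\sqrt{r_k}=\mathcal O(1/\sqrt k)$. $\blacksquare$

## 5. CONCLUSION

The stationarity and rate guarantees of HiBCD for HSR were derived from one lemma and a telescoping sum. PG and FW updates satisfy the same two-point optimality condition, which bounds the block gap at both ends of a step. With two blocks, these bounds meet at the iterates and give the full FW gap.
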